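# On the Size of a Fixed Sample That Determines Every Machine with $q$ States

Claude

*Autonomous unpublished manuscript*

**Abstract**—Biermann and Feldman recover a machine with $q$ states and $p$ input symbols from its behavior on all strings of length at most $2q-2$, or $3q-3$ if its function is partial. The length $2q-2$ cannot be reduced, but we show that the number of strings can be, by an exponential factor. For each $p\ge2$ there is a $\beta_p<p^2$ such that, for all sufficiently large $q$, one set of at most $\beta_p^q$ strings determines every total or partial function with at most $q$ states. The set is obtained by a probabilistic argument. As $p\to\infty$ one may take $\beta_p=p^2-p+o(p)$, and no base below $p^2-p-4$ is possible.

**Index Terms**—Finite-state functions, inference, nonadaptive identification, sample size, synthesis.

## I. Introduction

Biermann and Feldman [5, Theorem 5] proved that a finite-state function is realized exactly by a machine built from its values on a state cover followed by all strings up to a suitable length. The cover depends on the unknown function, and their corollaries remove this dependence. With $q$ states and $p$ input symbols, they use all strings of length at most $2q-2$ for a total function, and at most $3q-3$ for a partial one. This note improves that form of the theorem, in which the sample is fixed in advance.

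Let $t_p(q)$ be the least size of a set of strings on which any two different functions with at most $q$ states disagree. Being undefined counts as a value. The best earlier upper bound known to us is $O(p^{2q})$. It comes from the complete sample of Moore [10], which also underlies the method of Trakhtenbrot and Barzdin [12]. Moore's length bound is exact; see [6] for a recent account. Combination locks give a lower bound of order $p^q$ [2], [10].

Smaller samples are known in other settings. Those of Gold [8] and of Oncina and García [11] have polynomial size, but are chosen with the target in hand. The tests of Vasilevskii [13] and Chow [7] are built from a given machine. Angluin's algorithm [4] asks adaptive questions and receives counterexamples. None of these supplies one smaller set that serves all machines.

We prove that, for fixed $p\ge2$ and all sufficiently large $q$,

$$c_p\,(p^2-p-4+6/p)^q\ \le\ t_p(q)\ \le\ \beta_p^{\,q}.$$

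Here $c_p>0$, $\beta_p<p^2$ for every $p$, and $\beta_p\le p^2-p+o(p)$ as $p\to\infty$. Thus the complete sample is exponentially larger than necessary over every alphabet with at least two letters. For large alphabets the two bounds determine the first two terms of the best base.

Section II gives the synthesis procedure. Section III pairs the prefixes of an access string with the suffixes of a separating string. Section IV shows that, where the pairing is close, either the letters obey an unlikely constraint or the access path has many alternatives. Section V uses both possibilities to build the sample, and Section VI proves the lower bound.

## II. The Machine $M_S^T$

Let $X$ be an ordered alphabet of $p\ge2$ letters, $\Lambda$ the empty string, and $B_r$ the set of strings of length at most $r$. Order strings by length and then lexicographically. Concatenation on either side preserves this order.

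A partial function $f$ on $X^*$ is given a new value $0$ wherever it is undefined. We assume that the minimal machine $M(f)$ of this total function has at most $q$ states. A finite set $S$ of pairs $(x,f(x))$ *covers* a set $T$ if it contains the pair of every $x\in T$ at which $f$ was originally defined. Then $S$ and $T$ together give all values of $f$ on $T$. Our samples will contain $B_{q-1}$, on which any nonconstant $f$ takes at least two values. We may therefore assume that $f$ is not constant.

Write $\bar x$ for the least string reaching the same state as $x$. The set $U$ of these strings is prefix-closed, and we identify its members with the states. If $\bar x\ne\bar y$, let $\operatorname{sep}(x,y)$ be the least $v$ with $f(xv)\ne f(yv)$. Let $V$ be the set of all these separating strings. It is suffix-closed, because

$$\operatorname{sep}(x,y)=zw\quad\text{implies}\quad\operatorname{sep}(xz,yz)=w.\tag{1}$$

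Call a finite set $T$ *adequate* for $f$ if every state is reached by some $x$ with $xB_1V\subseteq T$, and $x=\Lambda$ serves for the initial state. The set of strings used in [5, Theorem 5] is adequate.

To construct $M_S^T$, start with $V'=\emptyset$ and scan the suffixes of members of $T$ in increasing order. Add $v$ to $V'$ if there are strings $x,y$ such that:

1. $xz,yz\in T$ for all $z\in V'\cup\{v\}$;
2. $f(xz)=f(yz)$ for all $z\in V'$;
3. $f(xv)\ne f(yv)$.

After the scan, call $(f(xz))_{z\in V'}$ the *tail* of $x$. For each $x$ with $xB_1V'\subseteq T$ and each $a\in X$, make a transition labeled $a$ from the tail of $x$ to the tail of $xa$. The initial state is the tail of $\Lambda$. The output of a tail is its entry at $\Lambda$.

The following is a version of the familiar state-characterization argument [5], [7], [8], [13].

*Theorem 1:* If $T$ is adequate for $f$ and $S$ covers $T$, then $M_S^T$ is isomorphic to $M(f)$. It is constructed in time polynomial in the total length of $S$ and $T$.

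*Proof:* We show by induction that, when $v$ is scanned, $V'$ consists of the members of $V$ smaller than $v$. If the test succeeds, then $\operatorname{sep}(x,y)\le v$ and $\operatorname{sep}(x,y)\notin V'$, so $v=\operatorname{sep}(x,y)\in V$. Conversely, if $v\in V$, adequacy supplies $x$ and $y$. Hence $V'=V$ at the end.

Tails therefore correspond to states, and adequacy supplies every transition. Only prefixes of members of $T$ need be tried as $x$ and $y$, which gives the time bound. ∎

## III. The Pairing of Prefixes and Suffixes

For $u\in U^+=U\setminus\{\Lambda\}$, put
$$\sigma(u)=\max_{x<u}\operatorname{sep}(x,u).$$
For $v\in V$, let $\tau(v)$ be the least $u\in U^+$ with $\sigma(u)=v$. This pairing refines Moore's counting of successive partitions [10]. It is analogous to the rank profile of a Hankel matrix, as met in shift-register synthesis [9].

*Lemma 1:*

(a) If $\operatorname{sep}(x,y)=v$, then $\tau(v)$ exists and $\tau(v)\le\max(\bar x,\bar y)$.

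(b) If $u,ua\in U^+$ with $a\in X$, then $u\,\sigma(u)\le ua\,\sigma(ua)$.

(c) If $av\in V$ with $a\in X$, then $\tau(v)\,v\le\tau(av)\,av$.

*Proof:* (a) Let $x'$ and $y'$ be the least strings that agree with $x$ and $y$, respectively, under all suffixes up to and including $v$. They belong to $U$, with $x'\le\bar x$, $y'\le\bar y$ and $\operatorname{sep}(x',y')=v$. Let $u$ be the greater of them. Every smaller string is separated from $u$ by a suffix at most $v$, so $\sigma(u)=v$.

(b) Choose $x<u$ with $\operatorname{sep}(x,u)=\sigma(u)$. Then $xa<ua$, and $\sigma(u)\le a\operatorname{sep}(xa,ua)\le a\,\sigma(ua)$.

(c) Put $u=\tau(av)$ and choose $x<u$ with $\operatorname{sep}(x,u)=av$. By (1) and (a), $\tau(v)\le ua$. ∎

In particular $V=\sigma(U^+)$, so $V\subseteq B_{q-2}$. Also $U\subseteq B_{q-1}$.

Fix $u\in U$ and $v\in V$. A *match* is a pair $(y,w)$ in which $y$ is a prefix of $u$, $w$ is a suffix of $v$, and $y=\tau(w)$. Rank the matched prefixes by length, and do the same for the matched suffixes. By Lemma 1, the product $yw$ is nondecreasing in both rankings.

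Call the set of matches with a given product a *block*. A block thus occupies the same interval of ranks on both sides. Within a block the two rankings are opposite, since $|y|+|w|$ is constant. If its shortest and longest prefixes are $y$ and $yz$, then its shortest and longest suffixes have the form $w$ and $zw$. So the factor $z$ of $u$ is repeated in $v$.

Fix an integer $L$ and put $H=\lceil\sqrt L\rceil$. Starting with the shortest, divide the nonempty prefixes of $u$ into groups of $L+1$ consecutive prefixes. Each complete group $y_0,\dots,y_L$ is a *window*. Write $y_{t+1}=y_tr_t$ with $r_t\in X$.

The window is *aligned* if $v$ has suffixes $w_0,\dots,w_L$, with $w_{t+1}=d_tw_t$ and $d_t\in X$, such that for every $t$:

1. $y_t$ and $w_t$ each belong to a match, and they have the same rank;
2. $y_t$ is the only member of $U$ of its length;
3. $\tau(w_t)$ is the only $y\in U^+$ with $|\sigma(y)|=|w_t|$.

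The *letters* of an aligned window are the $2L$ letters $r_t,d_t$.

An aligned window is *regular* if every block containing a $y_t$ with $H\le t\le L-H$ has at most $H$ matches. Such a block occupies an interval $[a,b]\subseteq[0,L]$, and

$$\tau(w_t)=y_{a+b-t}\quad(a\le t\le b),\qquad r_a\cdots r_{b-1}=d_{b-1}\cdots d_a.\tag{2}$$

Relative to an aligned window, define the *height* of a string by $\operatorname{ht}(x)=|\bar x|-|y_0|$. One letter raises the height by at most one. A string of height $t\in[0,L]$ reaches $y_t$.

Write $x\sim_t y$ if $x$ and $y$ agree under all suffixes of length at most $|w_t|$. The least members of the $\sim_t$-classes are $\Lambda$ and the $y\in U^+$ with $|\sigma(y)|\le|w_t|$. Consequently, for $1\le t\le L$, exactly one $\sim_{t-1}$-class $\Gamma_t$ splits under $\sim_t$, and it splits into two halves. Their least members are $\tau(w_t)$ and a smaller string $x_t$.

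Since $w_t$ is the only member of $V$ of its length, it is the least separating string of any two strings in opposite halves of $\Gamma_t$. By (1), for $1\le t<L$,

$$x_{t+1}d_t\ \text{ and }\ \tau(w_{t+1})d_t\ \text{ lie in opposite halves of }\Gamma_t.\tag{3}$$

In particular,

$$\operatorname{ht}(x_{t+1})+1\ \ge\ \operatorname{ht}(x_{t+1}d_t)\ \ge\ \operatorname{ht}(x_t).\tag{4}$$

## IV. The Saving in a Window

Let $\nu$ be a probability distribution on $B_{2L}$, and let $1\le G\le p^L$. A window is *rich* if a string drawn from $\nu$ leads from $y_0$ to $y_L$ with probability at least $Gp^{-L}$. Richness does not depend on $v$.

Call $(L,G)$ *attainable* if there are a distribution $\nu$ and a set $\mathcal P\subseteq X^{2L}$ of density at most $1/G$ with the following property: for all $f,u,v$, every regular window either is rich or has its letters in $\mathcal P$.

*Lemma 2:* For fixed $p\ge2$ and $G\ge1$, the pair $(L,G)$ is attainable for all sufficiently large $L$.

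*Proof:* For an integer $N$, consider the multiples $m$ of $6N$ in $[L/3,2L/3]$. Call $m$ *usable* if both of the following hold.

1. No interval $[a,b]\subseteq[0,L]$ with $b-a>N$ that contains $m$ or $m+N$ satisfies the string equation in (2).
2. The string $z=d_{m+N-1}\cdots d_m$ is not a factor of $r_{m-2N}\cdots r_{m+3N-1}$.

For uniformly random letters, $m$ is unusable with probability at most
$$2\sum_{j>N}(j+1)2^{-j}+(4N+1)2^{-N}.$$
Fix $N$ so that this is at most $1/(2G)$. Let $\mathcal P$ consist of the letter sequences for which at least half of these $m$ are unusable. Its density is at most $1/G$ by Markov's inequality.

Take a regular window with letters outside $\mathcal P$. For large $L$ it has at least $L/(40N)$ usable indices. Let $m$ be one of them. By (2),
$$\operatorname{ht}(\tau(w_{m+N}))\le m+2N,\qquad \operatorname{ht}(\tau(w_m))\ge m-N.$$
By (1) and Lemma 1(a), $z$ takes one of $x_{m+N}$ and $\tau(w_{m+N})$ to a state of height at least $m-N$. This path has $N$ steps, each rising by at most one, so all its heights lie in $[m-2N,m+3N]$.

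Since $m$ is usable, the path has a transition from some $y_a$ to some $y_b$ with a label $c\ne r_a$. Here $m-2N\le a<m+3N$ and $m-2N\le b\le a+1$. In $r_0\cdots r_{L-1}$ we may therefore replace $r_a$ by the detour $c\,r_b\cdots r_a$, which is just $c$ if $b=a+1$. This adds at most $5N$ letters.

Different usable indices give different values of $a$. Different sets of detours give different paths, and hence different strings. All these strings have lengths in $[L,2L]$. Let $\nu$ choose a length uniformly in this range, and then a uniform string of that length. It succeeds with probability at least
$$p^{-L}\,(1+p^{-5N})^{L/(40N)}/(L+1),$$
which exceeds $Gp^{-L}$ for large $L$. ∎

For large alphabets we need a precise rate. The relevant event is $d_m=r_{m+1}$, which has frequency $1/p$ among random letters. We show that its occurrences force many loops.

*Lemma 3:* For every $0<\varepsilon<1$ there are arbitrarily large integers $C$ such that $(Cp,\ e^{(1-\varepsilon)C})$ is attainable for all sufficiently large $p$.

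*Proof:* Let $K$ be a large even integer, and put
$$n=\lceil e^{2K}\rceil,\quad C=nK/2,\quad E=\lceil4ne^K\rceil,\quad L=Cp,\quad h=\lceil\ln^2p\rceil .$$
Asymptotic notation in this proof refers to $p\to\infty$ with $K$ fixed. Let $\nu$ choose a length uniformly in $[L,L+E]$, and then a uniform string of that length.

Divide the indices $0,\dots,L-1$ into *segments* of $h$ consecutive indices, ignoring a remainder. A *coincidence* is a pair $(g,g')$ with $|g-g'|\le2$ and $r_g=d_{g'}$. Consider four conditions on the letters.

*Condition 1:* The first coordinates of distinct coincidences differ by more than $3H$.

*Condition 2:* No letter occurs more than $h$ times, and no string $r_{b-1}r_{b-2}\cdots r_{b-h}$ is a subsequence of $d_0\cdots d_{L-1}$.

*Condition 3:* Any $H-1$ consecutive letters $d_g$ include one of the $\lceil p^{2/3}\rceil$ greatest letters of $X$.

*Condition 4:* If $A\subseteq X$ has size at most $(1-e^{-K})p$ and contains all the letters $d_g$ of $j\ge1$ segments, then $|A|\ge e^{-K}hj/4$.

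Uniformly random letters satisfy all four with probability $1-o(1)$. The first three fail with probabilities at most
$$O(LH/p^2),\qquad (p+L)(2C)^h/h!,\qquad L\exp\bigl(-(H-1)p^{-1/3}\bigr),$$
respectively.

For the fourth, fix a size $a\ge1$ and a number $j$ that would violate it, and put $\theta=a/p$. Since $\ln(1/\theta)\ge e^{-K}$,
$$\binom pa\le(e/\theta)^a\le\theta^{-2e^Ka}\le\theta^{-hj/2}.$$
A violation with these parameters therefore has probability at most
$$\binom pa L^j\theta^{hj}\le\bigl(L\exp(-e^{-K}h/2)\bigr)^j.$$
The sum over $a$ and $j$ is $o(1)$.

A *collision* is an index $m$ with $p<m\le(C-n-1)p$ and $d_m=r_{m+1}$. These events are independent, each of probability $1/p$. Let $Y$ be the number of collisions. Markov's inequality applied to $K^{-Y}$ gives
$$\Pr(Y<n)\le K^n\exp\bigl(-(1-1/K)(C-n-2)\bigr).$$
As $n=2C/K$, this is at most $\frac12e^{-(1-\varepsilon)C}$ for large $K$. Let $\mathcal P$ consist of the sequences that violate a condition or have fewer than $n$ collisions. It has the required density for large $p$.

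Now take a regular window with letters outside $\mathcal P$. We must show that it is rich. Call a transition from $y_t$ to $y_{t+1}$ *forward*, and call it *extra* if its label is not $r_t$. If there are more than $h$ extra transitions, then $\nu$ succeeds with probability at least $hp^{-L}/(E+1)$, which suffices for large $p$. So assume that there are at most $h$.

A block in (2) with $b-a\ge2$ gives two neighboring coincidences at its center, contrary to Condition 1. A block with $b=a+1$ gives the coincidence $(a,a)$. Thus $\tau(w_t)=y_t$ throughout $[H,L-H]$, apart from $O(\sqrt p)$ interchanges of adjacent indices. No interchange is within distance three of a collision.

Fix a collision $m$.

*Step 1: We have $\operatorname{ht}(x_{m+2})\ge m-2$.*

By (3), one of $x_{m+1}d_m$ and $y_{m+1}d_m=y_{m+2}$ lies in the half of $\Gamma_m$ whose least member is $y_m$. In the first case $\operatorname{ht}(x_{m+1})\ge m-1$, and (4) gives the claim. In the second case $x_{m+2}\sim_{m+1}y_{m+2}\sim_m y_m$, so $x_{m+2}\ge y_m$.

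*Step 2: We have $\operatorname{ht}(x_s)>m-H$ for $m+2\le s\le L$.*

By (4), the height of $x_s$ falls by at most one at each step. When it falls from $b\in[1,L]$ to $b-1$, the letter $d_s$ labels a forward transition out of $y_{b-1}$.

For large $p$ we have $H-2\ge h(h+1)$. Hence between $y_{m-H}$ and $y_{m-2}$ there is a stretch $y_{b-h},\dots,y_b$ with no extra transition. A descent through this stretch would make $r_{b-1}\cdots r_{b-h}$ a subsequence of the letters $d_s$, contrary to Condition 2.

*Step 3: There are many loops near $y_m$.*

Let $Q_m=\{y_b:m-H<b\le m+H+1\}$, and let $A_y$ be the set of letters labeling loops at $y$. We claim that

$$\prod_{y\in Q_m}(1-|A_y|/p)^{-1}\ge e^K.\tag{5}$$

By Condition 3, choose $t\in[m+2,m+H]$ with $d_t$ among the $\lceil p^{2/3}\rceil$ greatest letters. Every letter $c<d_t$ preserves $\sim_t$. To see this, suppose that $z\sim_tz'$ but $zc\not\sim_tz'c$. Then $\operatorname{sep}(zc,z'c)$ has length $|w_t|$ and $\operatorname{sep}(z,z')$ has length $|w_t|+1$. These strings must be $w_t$ and $d_tw_t$. Since $cw_t$ also separates $z$ and $z'$, we get $d_t\le c$.

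For $t<g\le L-H$, let $z_g$ be the least member of the $\sim_t$-class containing $\Gamma_g$. As the relation is coarsened from $\sim_{g-1}$ to $\sim_t$, a class can change only by becoming some $\Gamma_s$. So $z_g=x_s$ for some $t<s\le g$.

Step 2 and $x_s<\tau(w_s)$ now give $z_g=y_b$ with $m-H<b\le s$. Moreover $|\sigma(z_g)|\le|w_t|$, and the blocks here have at most two matches, so $b\le t+1$. Therefore $z_g\in Q_m$.

Call a letter *bad* if it is at least $d_t$ or labels a forward transition out of a state in $Q_m$. There are $O(p^{2/3})$ bad letters. Call an index $g$ with $t<g<L-H$ *good* if neither $r_g$ nor $d_g$ is bad, $\tau(w_g)=y_g$, and $\tau(w_{g+1})=y_{g+1}$.

For a good $g$ we have $z_g\sim_ty_g$ and $z_{g+1}\sim_ty_{g+1}$, and $y_{g+1}d_g\in\Gamma_g$ by (3). Both letters preserve $\sim_t$, so
$$z_gr_g\sim_tz_{g+1},\qquad z_{g+1}d_g\sim_tz_g.$$
Neither transition is forward, and $z_g,z_{g+1}$ are least in their classes. Hence
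$$\operatorname{ht}(z_{g+1})\le\operatorname{ht}(z_gr_g)\le\operatorname{ht}(z_g)\le\operatorname{ht}(z_{g+1}d_g)\le\operatorname{ht}(z_{g+1}).$$
It follows that $z_g=z_{g+1}$ and that $d_g$ labels a loop at this state.

The range of $g$ has at least $(n+1)p-2H-1$ indices. By Condition 2, all but $O(p^{2/3}h)=o(p/h)$ of them are good. So at least $np/h$ segments consist entirely of good indices. The letters $d_g$ of each such segment lie in a single $A_y$ with $y\in Q_m$.

If some $y\in Q_m$ has $|A_y|>(1-e^{-K})p$, then (5) is immediate. Otherwise Condition 4 gives
$$\sum_{y\in Q_m}|A_y|\ge e^{-K}np/4\ge Kp,$$
and (5) follows from $(1-\theta)^{-1}\ge e^\theta$.

*Step 4: The window is rich.*

Choose $n$ collisions. Their sets $Q_m$ are disjoint by Condition 1. Since $|A_y|\le p-1$, deleting one letter from an $A_y$ divides the product in (5) by at most two. Delete letters until each of the $n$ products lies in $[e^K,2e^K]$, and put $\theta_y=|A_y|/p$.

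Follow the path $r_0\cdots r_{L-1}$, inserting an arbitrary string from $A_y^*$ at each state $y$ of the chosen sets. The resulting strings are distinct and lead from $y_0$ to $y_L$. Give a string $x$ the weight $p^{-|x|}$. The total weight is
$$p^{-L}\prod_y(1-\theta_y)^{-1}\ge p^{-L}e^{2C}.$$
The weighted mean number of inserted letters is $\sum_y\theta_y/(1-\theta_y)$. Over each $Q_m$ this sum is at most the corresponding product, so the mean is at most $2ne^K$. At least half of the weight thus lies on strings of length at most $L+E$. For large $K$, the distribution $\nu$ succeeds with probability at least
$$p^{-L}e^{2C}/(2E+2)\ge e^Cp^{-L}.\qquad∎$$

## V. Exact Realization from a Fixed Sample

Let $a_p(q)$ be the least size of a set $T$ with $B_{q-1}\subseteq T\subseteq B_{3q-3}$ that is adequate for every nonconstant function with at most $q$ states. Put $b_p=\limsup_{q\to\infty}a_p(q)^{1/q}$.

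*Lemma 4:* There is an absolute constant $L_0$ with the following property. If $(L,G)$ is attainable, $L\ge L_0$ and $2^{H/2}\ge G$, then for $0<\varepsilon<1/2$,

$$b_p\le p^2\max\bigl\{(1+1/G)\,p^{-\varepsilon},\ 64\,G^{2\varepsilon-1}\bigr\}^{1/(L+2)}.\tag{6}$$

*Proof:* Let $q$ be large, and put $W=\lfloor q/(L+2)\rfloor$ and $\delta=\varepsilon W$. We use only the first $W$ windows of a string, or all its windows if it has fewer.

For each $J\subseteq\{1,\dots,W\}$, draw a list $R_J$ of $\lceil q^3(p^L/G)^{|J|}\rceil$ independent tuples. Each tuple has one independent $\nu$-distributed string for every index in $J$.

Suppose that $J$ is the set of rich windows of some $u\in U$. With probability at least $1-e^{-q^3}$, some tuple in $R_J$ leads from $y_0$ to $y_L$ in all these windows at once. This event depends on $f$ only through its transition table. There are at most $q^{pq}p^q$ choices of a table and a string $u$, smaller tables being padded with unreachable states. We may therefore fix lists that succeed for all of them. This union bound is the one used for universal traversal sequences in [1].

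For each $f$ and $u\in U$, choose a successful tuple and substitute its strings for the factors $r_0\cdots r_{L-1}$ of the rich windows. The resulting string $u'$ reaches the state $u$, has length at most $2|u|$, and is the same for all $v$.

Let $T$ be the union of $B_{q-1}$ and all the sets $u'B_1V$, over all $f$ and $u$. Then $T\subseteq B_{3q-3}$, and $T$ is adequate for every $f$. It remains to count the pairs $(u',v)$. We may fix $|u|$ and $|v|$ at the cost of a factor $q^2$.

*Case 1: $|u|+|v|<2q-\delta$.*

The pair is determined by $J$, a member of $R_J$, the unreplaced letters of $u$, and $v$. The number of possibilities is at most
$$\sum_J|R_J|\,p^{2q-\delta-L|J|}\le2q^3p^{2q}\bigl((1+1/G)p^{-\varepsilon}\bigr)^W.$$

*Case 2: $|u|+|v|\ge2q-\delta$.*

Now $|u|\ge q-\delta\ge(L+1)W$, so all $W$ windows exist. The nonempty prefixes of $u$ form a subset of $U^+$ of size $|u|$. The images under $\tau$ of the suffixes of $v$ form a subset of size $|v|+1$. Let $Z$ be the complement in $U^+$ of their intersection. Then
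$$|Z|\le2(q-1)-|u|-|v|-1\le\delta.$$

At most $2\delta$ windows are unaligned. To see this, first discard the windows whose range of lengths contains $|z|$ for some $z\in Z$. In each remaining window, all prefixes are matched and are the only members of $U$ of their lengths. Let $w_t$ be the matched suffix with the rank of $y_t$. The intervals $[|w_0|,|w_L|]$ of these windows are disjoint. Discard those that contain $|\sigma(z)|$ for some $z\in Z$. An unmatched suffix $w$ has $\tau(w)\in Z$, so in each surviving window the $w_t$ are consecutive, and the window is aligned.

Describe the pair by first assigning to each window one of four types:

1. rich;
2. not rich, and regular;
3. not rich, and aligned but not regular;
4. not rich, and not aligned.

There are at most $4^W$ assignments. Let $n_i$ be the number of windows of type $i$. Then $n_1+n_2+n_3\ge W-2\delta$.

Next give the offset $|y_0|-|w_0|$ of every window of type 2. This offset equals one, plus the number of unmatched nonempty prefixes shorter than $y_0$, minus the number of unmatched suffixes shorter than $w_0$. Unmatched prefixes and suffixes correspond to distinct members of $Z$. The sequence of offsets, started from one, thus has total variation at most $\delta\le W$. There are at most $2^W\binom{2W}{W}\le8^W$ such sequences.

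The offsets locate the letters of the windows of type 2. These letters occupy disjoint positions, and those of each window lie in $\mathcal P$. This reduces the number of letter choices by a factor of at least $G^{n_2}$.

For each window of type 3, choose a block that violates regularity. It contains at least $H+1$ consecutive prefixes of that window. If $j\le n_3$ different blocks are chosen, the lengths of their extreme prefixes and suffixes can be specified in at most $\binom q{2j}^2$ ways. At least $H$ letters of $u$ in each window of type 3 are then copies of specified letters of $v$. These choices contribute a factor of at most
$$\sum_{j\le n_3}\binom q{2j}^2p^{-Hn_3}\le G^{-n_3}\sum_j\binom q{2j}^22^{-jH/2}\le G^{-n_3}(1+2^{-H/8})^{2q}\le G^{-n_3}2^W.$$
The last inequality holds once $4(L+2)2^{-H/8}\le\ln2$, and this defines $L_0$.

Finally, the windows of type 1 contribute at most $2q^3(p^L/G)^{n_1}$ choices in place of $p^{Ln_1}$. The number of pairs in Case 2 is therefore at most
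$$2q^3p^{2q}\,64^W\,G^{-(W-2\delta)}.$$

Add the two cases, multiply by $q^2|B_1|$, include $B_{q-1}$, and take $q$th roots. This gives (6). ∎

*Theorem 2:* For every $p\ge2$ there is a number $\beta_p<p^2$, with
$$\beta_p\le p^2-p+o(p)\qquad(p\to\infty),$$
such that the following holds for all sufficiently large $q$, depending on $p$. There is a set $T\subseteq B_{3q-3}$ with $|T|\le\beta_p^q$ from which every total or partial function $f$ with at most $q$ states can be recovered. Specifically, given $T$ and any sample $S$ of $f$ that covers $T$, one can construct $M(f)$ in time polynomial in their total length.

*Proof:* For fixed $p$, take $G=65^2$ and $\varepsilon=1/4$. Lemma 2 supplies an $L$ that satisfies the hypotheses of Lemma 4. Both terms of the maximum in (6) are less than one, so $b_p<p^2$.

Next fix $0<\varepsilon<1/4$, and take $C$ from Lemma 3 with $e^{\varepsilon C}\ge64$. For large $p$, Lemma 4 applies with $L=Cp$ and $G=e^{(1-\varepsilon)C}$. The first term of the maximum tends to zero as $p\to\infty$, and the second is at most $e^{-(1-4\varepsilon)C}$. Hence
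$$b_p\le p^2\exp\left(-\frac{(1-4\varepsilon)C}{Cp+2}\right)=p^2-(1-4\varepsilon)p+O(1).$$
Since $\varepsilon$ is arbitrary, $b_p\le p^2-p+o(p)$.

Choose $\beta_p$ strictly between $b_p$ and $\min(p^2,b_p+1)$. Constant functions are recognized on $B_{q-1}$, and Theorem 1 recovers all the others. ∎

## VI. A Lower Bound

*Theorem 3:* For every $p\ge2$ there is a $c_p>0$ such that, for all $q\ge4$,
$$t_p(q)\ge c_p\,(p^2-p-4+6/p)^q.$$
The bound holds even if only two-valued functions must be distinguished.

*Proof:* Put $\ell=q-2$. A *ladder* has states $0,\dots,\ell$ and a dead state. For $0\le i<\ell$, a letter $r_i$ leads from $i$ to $i+1$, and a letter $d_i$ leads back. All other transitions go to the dead state. State $0$ is initial and is the only accepting state. Call the ladder *admissible* if:

1. $r_i\ne d_{i-1}$ for $1\le i<\ell$, so that it is deterministic;
2. whenever $d_i=r_{i-1}$, we have $2\le i\le\ell-2$ and $r_i,d_{i+1}\notin\{r_{i-2},d_{i-1}\}$.

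The second requirement makes the ladder backward deterministic with one letter of lookahead, as in Angluin's reversible automata [3]. Explicitly, in a walk from $0$, a step entering $j\ge1$ comes from $j-1$ if and only if its letter is $r_{j-1}$ and, when $j\ge2$, the preceding letter is $r_{j-2}$ or $d_{j-1}$.

The sample must distinguish each ladder from the machine obtained by merging state $\ell$ into the dead state. It must therefore contain an accepted string whose walk visits $\ell$. We show that no string does this for two different admissible ladders.

Suppose that one string serves two ladders, and that they agree in $r_j,d_j$ for all $j<i$. The two walks coincide until one of them first steps from $i$ to $i+1$. That letter does not lead downward from $i$ in either ladder, so the other walk also steps upward. Thus the ladders agree in $r_i$.

Now trace both walks backward from their common end at $0$. At a state $j\le i$, the backward rule involves only labels already known to agree. The walks therefore coincide back to and including the last step from $i+1$ to $i$. Thus the ladders agree in $d_i$. By induction they are equal.

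So $t_p(q)$ is at least the number $N_\ell$ of admissible ladders. An admissible ladder with top state $i\ge2$ can be extended in two ways.

1. Add one level with $r_i\ne d_{i-1}$ and $d_i\ne r_{i-1}$.
2. Add two levels with $d_i=r_{i-1}$, $r_i\notin\{r_{i-2},d_{i-1}\}$, $r_{i+1}\ne d_i$ and $d_{i+1}\notin\{r_{i-2},d_{i-1},r_i\}$.

Both extensions are admissible. Among the resulting ladders with top state $\ell$, only those of the second kind have $d_{\ell-2}=r_{\ell-3}$. Hence, for $\ell\ge4$,
$$N_\ell\ge(p-1)^2N_{\ell-1}+(p-1)(p-2)(p-3)N_{\ell-2}.$$
It follows that $N_\ell$ is at least a positive constant times $\lambda^\ell$, where $\lambda$ is the positive root of
$$\lambda^2=(p-1)^2\lambda+(p-1)(p-2)(p-3).$$
Substitution shows that $\lambda\le p(p-1)$. Dividing the equation by $\lambda$ then gives
$$\lambda\ge(p-1)^2+\frac{(p-2)(p-3)}p=p^2-p-4+\frac6p.\qquad∎$$

## VII. Applications

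If $f$ takes only one defined value, then $S$ is a set of positive examples of a regular language. For large $q$, Theorem 2 recovers any language with at most $q$ states from those of its members that lie in one fixed set $T$. This set is contained in the one required by [5, Corollary 3]. It is exponentially smaller even than the set required for total functions by [5, Corollary 2].

In sequential learning with a known state bound $q$, the pairs $(x,f(x))$ arrive in an arbitrary order. The construction ignores pairs outside $T$. It therefore returns $M(f)$ from the moment that the accumulated sample covers $T$, and no later pair changes the answer.

## VIII. Discussion and Summary

Moore's bound fixes the length of the strings needed to determine every machine with $q$ states, but their number can be made exponentially smaller than $p^{2q}$ for every $p\ge2$. When first $q$ and then $p$ tend to infinity, Theorems 2 and 3 give
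$$t_p(q)=\bigl(p^2-p+o(p)\bigr)^q.$$
The term $-p$ has the same origin in both bounds: at a state of a ladder, the letter leading upward must differ from the letter leading downward. Lemma 3 shows that a machine which often escapes this restriction permits at least as large a saving in another way.

The sample uses randomly chosen lists, and we have not given an efficient deterministic construction. For small alphabets the saving proved in Lemma 2 is very small. The exact base for any fixed $p\ge2$ remains undetermined.
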